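# On the number of contention probabilities in the Aloha throughput–fairness tradeoff

Claude

*Autonomous unpublished manuscript*

**Abstract.** For slotted Aloha on the collision channel, Xie and Weber showed that the fairest contention probability vector meeting a throughput target has at most two distinct nonzero entries, both for Jain's index and for α-fair utility with $\alpha\ge1$. We study how far this extends to $n$ users on a symmetric multipacket reception channel, using worst-case service rates. Suppose the decoding probability is nonincreasing and log-concave in the number of interferers, $\alpha\ge 1$, and the target lies strictly between the best equal-rate throughput and the maximum throughput. Then every optimal vector takes at most three values. Three are needed at high throughput when the receiver decodes up to $K$ packets, $2\le K<n$. Neither $\alpha\ge1$ nor log-concavity can be dropped: for each $0<\alpha<1$ no bound independent of $n$ holds over log-concave channels, and for each $2<\alpha<3$ some capture channel requires $n$ values. For Jain's index, every vector with largest entry one is the unique optimum, up to permutation, for some capture channel and target.

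## I. Introduction

We consider $n$ identical users who share a channel through slotted Aloha. Beyond a certain sum throughput they cannot all receive the same rate, and one seeks the contention probabilities that reach the target most fairly. This is a nonconvex problem in $n$ variables.

Xie and Weber [1] solved it on the collision channel. Their analysis rests on the fact that an optimal control takes at most two nonzero values, so two classes of active users suffice however large the population is. Many receivers, however, can decode a packet despite interference. It is natural to ask whether a bounded number of classes still suffices for them.

For α-fair utility on log-concave channels, the answer changes exactly at $\alpha=1$, the endpoint of the range solved in [1]. For $\alpha\ge1$ the sharp bound is three, while for $0<\alpha<1$ there is no bound. Without log-concavity, the optimal control may have to treat every user differently.

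### A. Related work

The closest work is [1]. On the collision channel, above the equal-rate throughput, its Theorem 1 shows that a Jain-optimal control has at most one small probability, with the other active users equal. Its Theorem 4 shows that for $\alpha\ge1$ the optimum has one large and $n-1$ equal small probabilities. We borrow from its Proposition 4 the idea of comparing the stationarity conditions of three users through a convexity argument. That argument uses the product form of the collision-channel rates, which is unavailable here. The geometry of the collision-channel rate region is studied in [2], and throughput maximization at a given load in [3].

Symmetric multipacket reception was introduced by Ghez, Verdú and Schwartz [4]; see [5] for finitely many users. The best *common* probability for a $K$-packet receiver is determined in [6]. We know of no earlier bound, upper or lower, on the number of values in a fairness-optimal control under a throughput constraint on these channels.

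Hoeffding [7] showed that, at a fixed mean, a linear functional of the law of a Bernoulli sum has an extremizer with at most one value outside $\{0,1\}$. Throughput is such a functional, but fairness is not. Theorems 5 and 6 below represent power sums as integrals of the logarithm of a generating polynomial. This device is known from work on entropy and elementary symmetric polynomials [8], [9].

### B. Outline and contributions

Table I summarizes our six theorems. The model is given in §II, and §III collects the properties of controls used later. Jain's index is treated in §IV and α-fair utility in §V. Open cases are listed in §VI. The longer proofs are in three appendices after the references.

**Table I. Number of distinct nonzero values in an optimal control, for targets strictly between the equal-rate and maximum throughputs**

| Objective | Collision channel [1] | Log-concave channels | Capture channels |
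|---|---|---|---|
| Jain | at most 2 | can exceed 2 (Thm. 2) | can be $n$ (Thm. 1) |
| $\alpha\ge1$ | at most 2 | at most 3 (Thm. 3), attained (Thm. 4) | can be $n$ if $2<\alpha<3$ (Thm. 6) |
| $0<\alpha<1$ | not treated | unbounded (Thm. 5) | not treated |

## II. Model and problem statement

### A. General notation

There are $n\ge2$ users, and $[n]=\{1,\dots,n\}$. Under a *control* $\mathbf p\in[0,1]^n$, user $i$ transmits independently with probability $p_i$. We write $q_i=1-p_i$ and $\partial_i=\partial/\partial p_i$.

Let $S$ be the number of transmitters, $\pi_k=\mathbb P(S=k)$, and $Z=n-S$. For $I\subseteq[n]$, let $S_I$ be the number of transmitters *outside* $I$. Braces are dropped in subscripts. The distance between two controls is their $\ell^1$ distance minimized over permutations. Symbols introduced inside a proof are local to it.

### B. The Aloha protocol and the reception channel

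A *channel* is a nonconstant sequence $1\ge c_0\ge\dots\ge c_{n-1}\ge0$. Here $c_k$ is the probability that a packet is decoded when $k$ other users transmit. As in [1], we use the worst-case service rates, obtained when all queues are nonempty:
$$x_i(\mathbf p)=p_i\,\mathbb E[c_{S_i}].$$
The mean number of packets decoded in a slot with $k$ transmitters is $g_k=kc_{k-1}$, with $g_0=0$.

A channel is *log-concave* if $c_k^2\ge c_{k-1}c_{k+1}$ for $1\le k\le n-2$. One example is the *$K$-packet channel* $c_k=\mathbf 1\{k<K\}$, of which $K=1$ is the collision channel. Another is the geometric channel, which arises from an SINR threshold under Rayleigh fading with equal mean powers.

A *capture channel* has $g_k\le1$ for all $k$. It is realized by decoding, with probability $g_k$, one uniformly chosen packet. *Perfect capture* is the case $g_1=\dots=g_n=1$.

### C. Throughput and two fairness measures

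The throughput is $T=\sum_ix_i=\mathbb E[g_S]$. Jain's index [10] and the α-fair utility [11] are
$$F_J=\frac{T^2}{n\sum_i x_i^2},\qquad F_\alpha=\sum_iU_\alpha(x_i),$$
where $U_\alpha(x)=x^{1-\alpha}/(1-\alpha)$ for $\alpha\neq1$ and $U_1(x)=\log x$. For $\alpha\ge1$ we set $U_\alpha(0)=-\infty$. We regard $T$, $F_J$ and $F_\alpha$ as functions of $\mathbf p$.

Problems $\mathsf P_=(\theta)$ and $\mathsf P_\ge(\theta)$ maximize the chosen fairness measure subject to $T=\theta$ and $T\ge\theta$, respectively. Put
$$\theta_{\rm eq}=\max_{p}T(p,\dots,p),\qquad \theta_{\max}=\max_{\mathbf p}T(\mathbf p).$$
Equal rates are feasible for targets up to $\theta_{\rm eq}$, so the tradeoff concerns larger targets. Multiplying the channel and the target by the same positive constant does not change the optimal controls.

## III. Properties of optimal controls

### A. Stationary users on a log-concave channel

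In this subsection the channel is log-concave and $\mathbf p$ gives every user a positive rate.

**Definition 1.** For $I\subseteq[n]$ and $0\le k<|I|$, let $h_I(k)=\mathbb E[c_{S_I+k}]$ and $H_I=h_I(0)$. For $|I|\ge2$, let $b_I=1-h_I(1)/H_I$.

Note that $H_I\ge H_i>0$ for $i\in I$. The number $b_I\in[0,1]$ is the fraction of its rate that one user of $I$ loses when a second transmits and the rest of $I$ is silent.

**Lemma 1.** *Let $l\in I$.*

1. *If $|I|\ge2$, then $H_{I\setminus l}=H_I(1-p_lb_I)$. In particular $p_lb_I<1$.*
2. *If $|I|\ge3$, there is $D_I\ge0$, not depending on $l$, such that*
$$b_{I\setminus l}=b_I+\frac{D_I\,p_l}{1-p_lb_I}.$$
3. *$b_{ij}>0$ for all $i\ne j$.*

Fix weights $w_1,\dots,w_n>0$ and let $W=\sum_kw_kx_k$, which is affine in each $p_i$. Call user $i$ *stationary* if $\partial_iW=0$ at $\mathbf p$. Define
$$v_k=w_kp_k,\qquad \psi_k(b)=\frac{v_kb}{1-p_kb},\qquad \eta_I=\sum_{k\notin I}\psi_k(b_{I\cup k})\ge0,$$
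$$\kappa_{ij}=-\frac{\partial_i\partial_jW}{H_{ij}},\qquad a_{ij}=\kappa_{ij}p_ip_j,\qquad \sigma_{ij}=\eta_{ij}+b_{ij}a_{ij}.$$
By Lemma 1,
$$x_i=H_{ij}\,p_i(1-p_jb_{ij}),\qquad x_i-x_j=H_{ij}(p_i-p_j).\tag{1}$$
In particular, rates are ordered like contention probabilities.

**Proposition 1.** *For $i\ne j$,*
$$\partial_iW=H_i(w_i-\eta_i)=H_{ij}(w_i-\eta_{ij}-p_j\kappa_{ij}).\tag{2}$$
*If $i$ and $j$ are stationary, then*
$$v_i-\eta_{ij}p_i=v_j-\eta_{ij}p_j=a_{ij}>0,\tag{3}$$
$$w_ix_i-w_jx_j=\sigma_{ij}(x_i-x_j).\tag{4}$$

**Proposition 2.** *If users $1,2,3$ are stationary and $p_1<p_3$, then $\sigma_{12}>\sigma_{23}$.*

By (4), this says that the points $(x_i,w_ix_i)$ of the stationary users have strictly decreasing chord slopes. The proofs are in Appendix I.

### B. Recovering a control from its generating function

Let
$$R_{\mathbf p}(t)=\prod_i(1-q_it)=\mathbb E[(1-t)^Z].$$
Given $p_1^*,\dots,p_L^*\in(0,1)$ and $n>L$, define the *padded control* $\mathbf p^\circ=(p_1^*,\dots,p_L^*,1,\dots,1)$. The polynomial $R_*=R_{\mathbf p^\circ}$ does not depend on $n$.

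**Lemma 2.** *Consider a sequence of controls $\mathbf p\in[0,1]^n$ with $n\to\infty$. If $R_{\mathbf p}(t)\to R_*(t)$ for almost every $t\in(0,1)$, then the distance from $\mathbf p$ to $\mathbf p^\circ$ tends to zero.*

*Proof.* On $(0,1)$ we have $R_{\mathbf p}(t)\le\exp(-t\sum q_i)$ and $R_*(t)>0$, so $\sum q_i$ is bounded. For complex $t$ we have $|R_{\mathbf p}(t)|\le\exp(|t|\sum q_i)$, so Vitali's theorem gives locally uniform convergence on $\mathbb C$. By Hurwitz's theorem, $L$ of the zeros $1/q_i$ converge to the zeros of $R_*$, with multiplicity. Convergence of the derivative at $0$ shows that the sum of the remaining $q_i$ tends to zero. ∎

## IV. Jain-Chiu-Hawe fairness tradeoff

### A. Preliminary results

Throughput is linear in $G(z)=\mathbb E[z^S]=\prod_i(q_i+p_iz)$. We show that $\sum x_i^2$ is quadratic in $G$. For a real polynomial $f$ of degree at most $n$, consider the classical Bezoutian
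$$B_f(y,z)=\frac{f'(y)f(z)-f(y)f'(z)}{z-y}.$$
Let $Q_g(f)$ be the number obtained by replacing each monomial $y^az^b$ of $B_f$ with $c_ac_b$. This is a quadratic form in $f$, and $Q_g(\cdot,\cdot)$ denotes its symmetric bilinear form. We write $Q_{\mathbf 1}$ for perfect capture. Let $V$ be the space of such polynomials with $f(0)=f(1)=0$.

**Proposition 3.**

1. *For every channel and control, $\sum_ix_i^2=Q_g(G)$.*
2. *$Q_{\mathbf 1}$ is positive definite on $V$.*
3. *$Q_{\mathbf 1}(z,z^k)$ is strictly decreasing in $k\ge1$.*

The proof is in Appendix II.

### B. Main results

**Theorem 1 (Capture channels).** *Let $\mathbf p^*\in[0,1]^n$ have largest entry one. There is a capture channel, arbitrarily close to perfect capture, on which $\mathbf p^*$ is the unique Jain-optimal control up to permutation, for both $\mathsf P_=(\theta)$ and $\mathsf P_\ge(\theta)$ with $\theta=T(\mathbf p^*)$.*

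*If the other entries of $\mathbf p^*$ are sufficiently small, the channel can be chosen with $1=g_1>g_2>\dots>g_n$.*

Thus, for every $n$, the fairest control can require $n$ distinct nonzero values. This happens even when a lone packet always succeeds and capture becomes less likely with each additional transmitter. The idea is that $\sum x_i^2$ is strictly convex in $G$ among controls with an entry equal to one. A small change of the channel then makes the throughput constraint a supporting hyperplane at any chosen point.

Log-concavity does not restore the two-value bound.

**Theorem 2 (Log-concave channels).** *Fix $p_1^*,p_2^*\in(0,1)$ and $\epsilon>0$. For all sufficiently large $n$ there is a log-concave channel on which every Jain-optimal control for $\mathsf P_=(\theta)$ or $\mathsf P_\ge(\theta)$, with $\theta=T(\mathbf p^\circ)$, is within distance $\epsilon$ of $\mathbf p^\circ$. If $p_1^*\ne p_2^*$ and $\epsilon$ is small, these controls have at least three distinct nonzero values.*

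Both proofs are in Appendix II.

## V. α-fair network utility maximization

### A. Preliminary results

**Proposition 4.** *On a log-concave channel with $\alpha\ge1$, every local maximizer of $F_\alpha$ over $[0,1]^n$ with positive rates has equal entries.*

*Proof.* Take $w_k=x_k^{-\alpha}$, so that $\nabla W=\nabla F_\alpha$ at the maximizer. Suppose $p_i<p_j$. Then $\partial_iW=0$ and $\partial_jW\ge0$, so (2) gives $v_j-v_i\ge\eta_{ij}(p_j-p_i)\ge0$. Since $b_{ij}>0$,
$$x_j^{1-\alpha}=H_{ij}v_j(1-p_ib_{ij})>H_{ij}v_i(1-p_jb_{ij})=x_i^{1-\alpha}.$$
This is impossible because $x_j>x_i$ and $\alpha\ge1$. ∎

### B. Main results

**Theorem 3 (Three values suffice).** *Let the channel be log-concave, $\alpha\ge1$, and $\theta_{\rm eq}<\theta<\theta_{\max}$. Then $\mathsf P_=(\theta)$ and $\mathsf P_\ge(\theta)$ have the same nonempty set of optimal controls. Up to permutation, each has the form*
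$$(\underbrace{p_s,\dots,p_s}_{n-j-1},\ p_l,\ \underbrace{1,\dots,1}_{j}),\qquad 0<p_s\le p_l<1,\quad 0\le j\le n-1.\tag{5}$$

The proof is in Appendix III. The optimality conditions make $w_ix_i$ a convex function of $x_i$, which conflicts with Proposition 2.

The theorem reduces the $n$-variable problem to one integer and two probabilities tied by one equation. On the collision channel positive rates force $j=0$, and we recover the shape found in [1, Thm. 4].

**Theorem 4 (Three values are needed).** *On the $K$-packet channel with $2\le K<n$, let $\alpha\ge1$ and $K-\frac12<\theta<K$. Every optimal control, for either constraint, has the form (5) with $j=K-1$ and $p_s<\frac12<p_l$. It therefore takes exactly three values.*

*Proof.* Here $\theta_{\max}=K$, and $T\le K-\mathbb P(S\ne K)$. Hence $T>K-\frac12$ implies $\pi_K>\frac12$.

The probability $\pi_K$ is affine in $p_i$. At $p_i=\frac12$ it equals $\frac12\mathbb P(S_i\in\{K-1,K\})\le\frac12$. So $p_i\neq\frac12$, and rounding $p_i$ to the nearer of $0$ and $1$ does not decrease $\pi_K$. Rounding all entries in turn must therefore leave exactly $K$ ones. Thus $K$ entries of $\mathbf p$ exceed $\frac12$, and the other $n-K$ are below $\frac12$.

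It follows that $\theta_{\rm eq}\le K-\frac12$, so Theorem 3 applies. By (5), at most one of the $K$ large entries is less than one. They cannot all equal one, since the other users would then have zero rate. ∎

### C. Necessity of the hypotheses

Below $\alpha=1$, any finite list of probabilities can be forced, approximately, into the optimum.

**Theorem 5 (No bound for $0<\alpha<1$).** *Fix $0<\alpha<1$, numbers $p_1^*,\dots,p_L^*\in(0,1)$, and $\epsilon>0$. For all sufficiently large $n$ there is a log-concave channel on which every control with $F_\alpha(\mathbf p)\ge F_\alpha(\mathbf p^\circ)$ is within distance $\epsilon$ of $\mathbf p^\circ$.*

The conclusion covers all optimizers of $\mathsf P_=(T(\mathbf p^\circ))$, and all optimizers of $\mathsf P_\ge(\theta)$ for every $\theta\le T(\mathbf p^\circ)$. If the $p_l^*$ are distinct and $\epsilon$ is small, each has at least $L+1$ nonzero values. In contrast with Proposition 4, this holds even with no throughput constraint.

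**Theorem 6 (No bound without log-concavity).** *For every $2<\alpha<3$ and $n\ge2$, there are a capture channel and a feasible target $\theta$ for which every α-fair optimal control, for either constraint, has $n$ distinct nonzero entries.*

Both proofs are in Appendix III.

## VI. Conclusion

The two-value property of [1] becomes a sharp three-value property on log-concave channels when $\alpha\ge1$. No bound independent of $n$ survives for $0<\alpha<1$ on those channels, or for Jain's index or $2<\alpha<3$ on capture channels.

The channels in Theorems 1, 2, 5 and 6 are constructed for the purpose and depend on $n$. These theorems concern exact optimality, and do not assert that using fewer values costs much fairness. We leave open whether Jain's index admits any bound over log-concave channels, and whether proportional fairness ($\alpha=1$) admits one over all channels.

## Appendix I. Proofs from §III

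*Proof of Lemma 1.* Conditioning on user $l$ gives
$$h_{I\setminus l}(k)=q_lh_I(k)+p_lh_I(k+1).$$
The case $k=0$ is item 1. Put $D_I=\big(h_I(1)^2-h_I(0)h_I(2)\big)/H_I^2$. The case $k=1$ becomes
$$h_{I\setminus l}(1)/H_I=(1-b_I)(1-p_lb_I)-p_lD_I.$$
Dividing by $1-p_lb_I$ gives the formula in item 2.

Convolution preserves log-concavity of nonnegative sequences without internal zeros [12]. The values $h_I(k)$ are consecutive terms of the convolution of $c$ with reflected Bernoulli laws. Hence $D_I\ge0$.

For item 3, all $p_k$ are positive, so the support of $S_{ij}$ is $\{m,\dots,n-2\}$ for some $m$. If $b_{ij}=0$, then $c_m=\dots=c_{n-1}=H_{ij}>0$. The ratios $c_{k+1}/c_k$ are nonincreasing and at most one, and the last equals one. So the channel is constant, which is excluded. ∎

*Proof of Proposition 1.* For $k\neq i$, Lemma 1 gives
$$w_k\,\partial_ix_k=-v_kH_{ik}b_{ik}=-H_i\,\psi_k(b_{ik}).$$
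Together with $\partial_ix_i=H_i$, this is the first equality in (2). The same computation with user $j$ silent gives $\partial_iW|_{p_j=0}=H_{ij}(w_i-\eta_{ij})$. The second equality follows because $\partial_iW$ is affine in $p_j$.

For stationary users, multiplying (2) by $p_i$, and its counterpart for $j$ by $p_j$, gives the equalities in (3). Also
$$p_j\kappa_{ij}=\eta_i-\eta_{ij}=\psi_j(b_{ij})+\sum_{k\ne i,j}\big[\psi_k(b_{ik})-\psi_k(b_{ijk})\big].$$
Each $\psi_k$ is increasing, $b_{ik}\ge b_{ijk}$, and $b_{ij}>0$. Hence $a_{ij}>0$.

Finally, (1) and (3) give $w_ix_i=H_{ij}(\eta_{ij}p_i+a_{ij})(1-p_jb_{ij})$. Subtracting the same expression for $j$ gives (4). ∎

*Proof of Proposition 2.* By (3), $a_{23}=a_{12}+p_2(\eta_{12}-\eta_{23})$. Therefore
$$\sigma_{12}-\sigma_{23}=(\eta_{12}-\eta_{23})(1-p_2b_{23})+(b_{12}-b_{23})\,a_{12}.\tag{6}$$
The factors $1-p_2b_{23}$ and $a_{12}$ are positive. With $b=b_{123}$,
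$$\eta_{12}-\eta_{23}=\psi_3(b)-\psi_1(b)+\sum_{k>3}\big[\psi_k(b_{12k})-\psi_k(b_{23k})\big].$$
Each bracket is nonnegative, by Lemma 1(2) with $I=\{1,2,3,k\}$ and $p_3>p_1$. By (3), $v_3-v_1=\eta_{13}(p_3-p_1)\ge0$. Thus $\eta_{12}\ge\eta_{23}$, strictly if $b>0$.

Lemma 1(2) also gives $b_{12}\ge b_{23}$, strictly if $D_{123}>0$. Since $b_{12}>0$, the same formula shows that $b$ and $D_{123}$ are not both zero. Hence (6) is positive. ∎

## Appendix II. Proofs from §IV

### A. Proof from §IV-A

*Proof of Proposition 3.* Let $G_i(z)=\mathbb E[z^{S_i}]$. From $G'/G=\sum_ip_i/(q_i+p_iz)$ we obtain
$$B_G(y,z)=\sum_ip_i^2\,G_i(y)G_i(z),$$
which gives item 1.

For perfect capture, $c_k=\int_0^1z^k\,dz$, so $Q_{\mathbf 1}(f)=\iint_{[0,1]^2}B_f$. Put $\Delta=(f(z)-f(y))/(z-y)$. Then $f'(z)=\Delta+(z-y)\partial_z\Delta$ and $f'(y)=\Delta-(z-y)\partial_y\Delta$. Hence
$$B_f=\Delta^2-f(z)\,\partial_y\Delta-f(y)\,\partial_z\Delta.$$
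For $f\in V$ we have $\int_0^1\partial_y\Delta\,dy=-f(z)/(z(1-z))$, and likewise with the variables exchanged. Thus
$$Q_{\mathbf 1}(f)=\iint\Delta^2\,dy\,dz+2\int_0^1\frac{f(z)^2}{z(1-z)}\,dz.$$
This is the classical $H^{1/2}$ energy of $f$ extended by zero. It is positive for $f\ne0$, proving item 2.

For $k\ge2$, polarization gives
$$2Q_{\mathbf 1}(z,z^k)=\iint\Big(\sum_{u=1}^ky^{u-1}z^{k-u}-k\sum_{u=2}^{k-1}y^{u-1}z^{k-u}\Big)\,dy\,dz.$$
Consequently
$$Q_{\mathbf 1}(z,z^k)=\frac1k-\frac{k-1}{k+1}\sum_{u=2}^{k-1}\frac1u.$$
This formula also holds for $k=1$, and it is strictly decreasing in $k$. ∎

### B. Proofs from §IV-B

*Proof of Theorem 1.*

**Step 1: the channel.** Let $G_*=\sum\pi_k^*z^k$ be the generating function of $\mathbf p^*$. Since some entry is one, $\pi_0^*=0$. We seek $g_k=1+\epsilon\gamma_k$ with $\gamma_1=0$ and
$$\gamma_k=2Q_g(G_*,z^k-z),\qquad 2\le k\le n.\tag{7}$$
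The right side is polynomial in $(\epsilon,\gamma)$ and does not depend on $\gamma$ when $\epsilon=0$. The implicit function theorem gives a continuous solution $\gamma(\epsilon)$ near $0$. For small $\epsilon>0$, the sequence $c_{k-1}=g_k/k$ is positive and decreasing, $g_k\le2$, and $Q_g$ is positive definite on $V$. We normalize at the end.

**Step 2: optimality.** For any control,
$$G-G_*=f+\pi_0(1-z),\qquad f=\sum_{k\ge2}(\pi_k-\pi_k^*)(z^k-z)\in V.$$
By (7), $T-\theta=-\pi_0+2\epsilon Q_g(G_*,f)$. All coefficients are bounded. So there is $M$, independent of the control and of small $\epsilon$, with
$$Q_g(G)\ge Q_g(G_*+f)-M\pi_0=Q_g(G_*)+\frac{T-\theta}{\epsilon}+\Big(\frac1\epsilon-M\Big)\pi_0+Q_g(f).$$
Take $1/\epsilon>\max(M,4)$, and suppose $T\ge\theta$ and $G\ne G_*$. Then $\pi_0>0$ or $f\neq0$. Since $Q_g(G_*)\le\theta^2$ and $T+\theta\le4$,
$$Q_g(G)>Q_g(G_*)+4(T-\theta)\ge Q_g(G_*)\,\frac{T^2}{\theta^2}.$$
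This says $F_J(\mathbf p)<F_J(\mathbf p^*)$. The polynomial $G$ determines the control up to permutation, so uniqueness follows. Dividing $g$ and $\theta$ by $\max_kg_k$ produces a capture channel.

**Step 3: monotonicity.** For $G_*=z$ and $\epsilon=0$, Proposition 3(3) gives $0=\gamma_1>\dots>\gamma_n$. By continuity this persists for $\mathbf p^*$ near $(1,0,\dots,0)$ and small $\epsilon$. ∎

*Proof of Theorem 2.* Let $\mathbf q^\circ=\mathbf 1-\mathbf p^\circ$, $s=\sum_iq_i^\circ$, and $\rho=n/(n-2s-1)$, which exceeds one for large $n$. Define
$$c_{n-1-z}=C\Big(1+\frac{\rho z-(z-2)^+}{n}\Big),\qquad 0\le z\le n-1,$$
with $C$ chosen so that $c_0=1$. The right side is positive, increasing and concave in $z$, so this is a log-concave channel.

Put $m=\mathbb EZ=\sum q_i$. Since $\mathbb E[Z(Z-1)]=m^2-\|\mathbf q\|_2^2$, expanding $T=\mathbb E[g_{n-Z}]$ gives
$$\frac TC=n+\frac\rho n\Big(s^2-(m-s)^2+\|\mathbf q\|_2^2\Big)-\frac1n\mathbb E\big[(n-Z)(Z-2)^+\big].$$
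Thus $T\ge T(\mathbf p^\circ)$ is equivalent to
$$\|\mathbf q\|_2^2-\|\mathbf q^\circ\|_2^2\ \ge\ (m-s)^2+\rho^{-1}\,\mathbb E\big[(n-Z)(Z-2)^+\big].\tag{8}$$
As $\|\mathbf q\|_2^2\le m$, this bounds $m$ uniformly in $n$. Uniformly over feasible controls, it follows that $T/C=n+O(1/n)$ and $x_i/C=1-q_i+O(1/n)$. Hence
$$n\Big(\frac1{F_J}-1\Big)=\frac{n^2}{T^2}\sum_i\Big(x_i-\frac Tn\Big)^2=\|\mathbf q\|_2^2+O(1/n).$$

An optimal control therefore has $\|\mathbf q\|_2^2\le\|\mathbf q^\circ\|_2^2+O(1/n)$. By (8), $m\to s$, $\|\mathbf q\|_2\to\|\mathbf q^\circ\|_2$, and $\mathbb P(3\le Z<n)\to0$. Also $\mathbb P(Z=n)\le m/n\to0$.

The $k$th factorial moment of $Z$ is at most $m^k$, so every moment of $Z$ is bounded. By the Cauchy–Schwarz inequality the event $Z\ge3$ contributes $o(1)$ to the first two moments. Thus, for $t\in(0,1)$,
$$R_{\mathbf p}(t)=1-mt+\tfrac12\big(m^2-\|\mathbf q\|_2^2\big)t^2+o(1)\to R_*(t).$$
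This holds along any sequence of optimal controls, and Lemma 2 completes the proof. ∎

## Appendix III. Proofs from §V

### A. Proof from §V-B

*Proof of Theorem 3.*

**Step 1: existence and tightness.** Since $\theta<\theta_{\max}$, some control in $(0,1)^n$ has $T>\theta$, and its rates are positive. By compactness and upper semicontinuity, $\mathsf P_\ge(\theta)$ has an optimizer. Every optimizer $\mathbf p$ has positive rates.

If $T(\mathbf p)>\theta$, then $\mathbf p$ is an unconstrained local maximizer. Proposition 4 then gives $T(\mathbf p)\le\theta_{\rm eq}$, a contradiction. So the two problems have the same optimizers.

Since $\mathbf p\ne\mathbf 1$, the form (5) follows once we exclude any three users with
$$0<p_1<p_2\le p_3<1.$$

**Step 2: the case $p_2<p_3$.** Vary only these three entries. The Fritz John conditions, which require no constraint qualification, give $\lambda,\mu\ge0$, not both zero, such that $\mathcal L=\lambda F_\alpha+\mu T$ has zero derivative in $p_1,p_2,p_3$. Put
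$$u(x)=\lambda U_\alpha(x)+\mu x,\qquad w_k=u'(x_k)>0,\qquad \phi(x)=xu'(x)=\lambda x^{1-\alpha}+\mu x.$$
Users $1,2,3$ are stationary for these weights, and $\phi$ is convex because $\alpha\ge1$. By (4), $\sigma_{12}$ and $\sigma_{23}$ are the chord slopes of $\phi$ on $[x_1,x_2]$ and $[x_2,x_3]$. Hence $\sigma_{12}\le\sigma_{23}$, contradicting Proposition 2.

**Step 3: the case $p_2=p_3$.** Write these two entries as $m-\sqrt t$ and $m+\sqrt t$, with $t\ge0$. The functions $F_\alpha$ and $T$ are analytic and even in $\sqrt t$, so they are analytic in $(p_1,m,t)$ near the optimizer.

Apply the Fritz John conditions in these variables, with constraints $T\ge\theta$ and $t\ge0$. The multipliers $\lambda,\mu$ cannot both vanish, since the multiplier of $t\ge0$ would then vanish too. With the notation of Step 2,
$$\partial_1\mathcal L=\partial_m\mathcal L=0,\qquad \partial_t\mathcal L\le0.$$
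By symmetry, users $1,2,3$ are again stationary.

Now vary $t$ alone. The rates $x_2,x_3$ change by $\mp H_{23}\sqrt t+O(t)$, and all other rates change by $O(t)$. The function $W$ changes by $-t\,\partial_2\partial_3W=tH_{23}\kappa_{23}$. Taylor expansion of $\mathcal L=\sum_ku(x_k)$ gives
$$\partial_t\mathcal L=H_{23}\kappa_{23}+H_{23}^2\,u''(x_2)\le0.$$
Using (2) and then (1),
$$\sigma_{23}=w_2-\kappa_{23}p_2(1-p_2b_{23})=w_2-\frac{\kappa_{23}x_2}{H_{23}}\ge u'(x_2)+x_2u''(x_2)=\phi'(x_2).$$
Convexity and (4) give $\phi'(x_2)\ge\sigma_{12}$. This again contradicts Proposition 2. ∎

### B. Proofs from §V-C

Both proofs use $d(s)=s-1-\log s$, which is nonnegative and vanishes only at $s=1$.

*Proof of Theorem 5.*

**Step 1: the channel.** Let $\beta=1-\alpha$, and on $(0,1)$ define
$$\nu(dt)=\frac{t^{\alpha-2}(1-t)^{-\alpha}}{\Gamma(\alpha)\Gamma(1-\alpha)}\,dt.$$
The beta integral gives $\int t^k\,d\nu=\Gamma(k-1+\alpha)/(\Gamma(\alpha)(k-1)!)$ for $k\ge1$. Comparing power series yields
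$$\frac{1-(1-q)^\beta}{\beta}=-\int\log(1-qt)\,d\nu,\qquad 0\le q\le1.$$
Consequently
$$A(\mathbf p):=\sum_i\frac{1-p_i^\beta}{\beta}=-\int\log R_{\mathbf p}\,d\nu\ \ge 0.$$

Define
$$\gamma(z)=\int\frac{1-(1-t)^z}{R_*(t)}\,d\nu,\qquad c_{n-1-z}=C\Big(1+\frac{\gamma(z)}n\Big)\quad(0\le z\le n-1),$$
with $C$ chosen so that $c_0=1$. The integral is finite for every integer $z\ge0$, because $R_*\ge\prod_lp_l^*>0$ and $1-(1-t)^z\le zt$. The function $\gamma$ is nonnegative, increasing and concave. So this is a log-concave channel.

**Step 2: an upper bound for all controls.** Put
$$M(\mathbf p)=\mathbb E[\gamma(Z)]=\int\frac{1-R_{\mathbf p}}{R_*}\,d\nu.$$
The number of silent users other than $i$ is at most $Z$, so $x_i\le Cp_i(1+M/n)$. Therefore
$$C^{-\beta}F_\alpha(\mathbf p)\le\Big(1+\frac{\beta M}{n}\Big)\Big(\frac n\beta-A\Big)\le\frac n\beta+M(\mathbf p)-A(\mathbf p).$$

**Step 3: the padded control.** The numbers $M_*=M(\mathbf p^\circ)$ and $A_*=A(\mathbf p^\circ)$ do not depend on $n$. Under $\mathbf p^\circ$, the last $n-L$ users have rate exactly $C(1+M_*/n)$. The first $L$ users have rates at least $Cp_l^*$. Thus
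$$C^{-\beta}F_\alpha(\mathbf p^\circ)\ge\frac L\beta-A_*+\frac{n-L}\beta\Big(1+\frac{M_*}n\Big)^\beta=\frac n\beta+M_*-A_*-O(1/n).$$

**Step 4: comparison.** If $F_\alpha(\mathbf p)\ge F_\alpha(\mathbf p^\circ)$, Steps 2 and 3 give
$$\int d\big(R_{\mathbf p}/R_*\big)\,\nu(dt)=(M_*-A_*)-\big(M(\mathbf p)-A(\mathbf p)\big)=O(1/n).$$
Every sequence of such controls with $n\to\infty$ therefore has a subsequence along which $R_{\mathbf p}\to R_*$ almost everywhere. By Lemma 2, no such sequence can stay at distance $\epsilon$ or more from $\mathbf p^\circ$. ∎

*Proof of Theorem 6.* Put $r=\alpha-1\in(1,2)$ and $L=n-1$. Maximizing $F_\alpha$ means minimizing $\sum x_i^{-r}$.

**Step 1: a supporting inequality.** By scaling, there is $C>0$ with
$$y^r=C\int_0^\infty\big(ty-\log(1+ty)\big)t^{-r-1}\,dt,\qquad y\ge0.$$
Fix $\mathbf y^*\in(0,\infty)^L$ with distinct entries. For $\mathbf y\in[0,\infty)^L$, let $E_{\mathbf y}(t)=\prod_i(1+ty_i)$ and
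$$\ell(\mathbf y)=C\int_0^\infty\Big(t\sum_i(y_i-y_i^*)-\frac{E_{\mathbf y}(t)}{E_{\mathbf y^*}(t)}+1\Big)t^{-r-1}\,dt.$$
The bracket is $O(t^2)$ at zero and $O(t)$ at infinity, so the integral converges. The function $\ell$ is symmetric and affine in each variable, and $\ell(\mathbf y^*)=0$. Moreover,
$$\sum_iy_i^r-\sum_i(y_i^*)^r=\ell(\mathbf y)+C\int_0^\infty d\big(E_{\mathbf y}/E_{\mathbf y^*}\big)\,t^{-r-1}\,dt.$$
Hence
$$\ell(\mathbf y)\ge0\ \text{ and }\ \sum_iy_i^r\le\sum_i(y_i^*)^r\quad\Longrightarrow\quad\mathbf y\text{ is a permutation of }\mathbf y^*.\tag{9}$$

**Step 2: the channel.** For small $\delta>0$, let $\mathbf p^\delta=(\delta/y_1^*,\dots,\delta/y_L^*,1)$. The expression
$$\Psi(p_1,\dots,p_L)=p_1\cdots p_L\ \ell(\delta/p_1,\dots,\delta/p_L)$$
extends to a symmetric polynomial that is affine in each variable. Let $\gamma_{k+1}$ be its value at a 0–1 vector with $k$ ones. Then $\Psi=\sum_{k\ge1}\gamma_k\pi_k$ whenever $p_n=1$.

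Take $g_k=1+\epsilon\gamma_k$ and $\theta=1$. For small $\epsilon>0$, the sequence $g_k/k$ is positive and decreasing. We have
$$T=1-\pi_0+\epsilon\sum_{k\ge1}\gamma_k\pi_k,\qquad T(\mathbf p^\delta)=1.$$
Both problems are thus feasible with a finite objective, and both have optimizers.

**Step 3: the limit $\epsilon\to0$.** Fix $\delta$, and let $\bar{\mathbf p}$ be any limit point of optimizers as $\epsilon\to0$. Feasibility gives $0\le\pi_0\le\epsilon\sum\gamma_k\pi_k$. So at $\bar{\mathbf p}$ we have $\pi_0=0$ and $\sum\gamma_k\pi_k\ge0$. After relabeling, $\bar p_n=1$ and $\Psi(\bar p_1,\dots,\bar p_L)\ge0$.

Let $\Phi$ denote $\sum x_i^{-r}$ under perfect capture. Passing to the limit gives $\Phi(\bar{\mathbf p})\le\Phi(\mathbf p^\delta)<\infty$, so every $\bar p_i$ is positive. Since user $n$ always transmits, $x_i\le\bar p_i/2$ for $i\le L$. The vector with entries $y_i=\delta/\bar p_i$ therefore satisfies
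$$\ell(\mathbf y)\ge0,\qquad \sum_iy_i^r\le(\delta/2)^r\,\Phi(\mathbf p^\delta).$$

**Step 4: the limit $\delta\to0$.** Under perfect capture, $x_i(\mathbf p^\delta)\sim\delta/(2y_i^*)$ for $i\le L$, and $x_n(\mathbf p^\delta)\to1$. So the last bound tends to $\sum_i(y_i^*)^r$. By compactness and (9), all the vectors $\mathbf y$ approach the set of permutations of $\mathbf y^*$.

Hence, for some small $\delta$, every limit point $\bar{\mathbf p}$ has $n$ distinct nonzero entries. Fix this $\delta$. The property is open, so all optimizers have it once $\epsilon$ is small. Dividing $g$ and $\theta$ by $\max_kg_k$ gives the required capture channel. ∎
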